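\documentclass[12pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{bm}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ls}{\log^{*}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[2]{\left\lVert #1\right\rVert_{#2}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\sett}{\coloneqq}

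\title[Two-dice models containing the uniform law]{Counting the Two-Dice Convolution Models That Contain the Uniform Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Call a pair $(m,n)$ fair if an $m$-sided die and an $n$-sided die can be loaded so that their total is uniformly distributed. We prove that, as $x\to\infty$, the number of fair pairs with $m+n-1\le x$ is
$$x^{1+1/(\ls x+O(1))},$$
where $\ls$ is the iterated logarithm. The same exponent governs two finer questions. There are $x^{1/(\ls x+O(1))}$ integers $N\le x$ for which at least half of the pairs with $m+n-1=N$ are fair. For almost all $m$, the integers $n$ that form a fair pair with $m$ have density $m^{-1+1/(\ls m+O(1))}$. Finally, we prove the conjecture of Metya and Mukherjee that, for $n\ge3$, the least $\ell_1$ distance between the uniform law and the total of two $n$-sided dice is $1/(2n-1)$.
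\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

No loading of two ordinary dice makes the eleven totals equally likely. This is the answer to a problem of Kelly \cite{Kel50}, and it depends on the sizes of the dice. Let $\Delta_{n-1}$ be the set of probability vectors on $\set{0,\dots,n-1}$, and consider the convolution model
$$\cM_{m,n}=\set{\bm p*\bm q \;:\; \bm p\in\Delta_{m-1},\ \bm q\in\Delta_{n-1}}.$$
Its elements are laws on $N=m+n-1$ points, and we write $\bm u$ for the uniform law on these points. A pair of positive integers $(m,n)$ is \emph{fair} if $\bm u\in\cM_{m,n}$. In terms of generating polynomials, this says that $1+z+\dots+z^{N-1}$ is a product of two polynomials with nonnegative coefficients, of degrees $m-1$ and $n-1$. Thus $(6,6)$ is not fair, while $(3,10)$ is fair, with two different loadings:
\begin{equation}\label{eq:example}
(1+z+z^2)\cdot(1+z^3+z^6+z^9)=(1+z^2)\cdot(1+z+z^4+z^5+z^8+z^9).
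\end{equation}

Metya and Mukherjee \cite{MM26} study the distance from $\bm u$ to $\cM_{m,n}$ for $m=2$ and for $m=n$. They begin with the question of when this distance is zero. They note that $(m,n)$ is fair if $m\mid n-1$ or $n\mid m-1$, that there are other fair pairs, and that $(2,n)$ is fair exactly for odd $n$. In this paper we determine how many fair pairs there are. Let
$$F(x)\sett\#\set{(m,n)\text{ fair}\;:\;m+n-1\le x}.$$

Two estimates follow from known results. The divisibility condition gives $F(x)\gg x\log x$. In the other direction, the fair loadings are parametrized by ordered factorizations of $N$ \cite{Mor18}, so Kalm\'ar's count of ordered factorizations \cite{Kal31} gives $F(x)\ll x^{\varrho}$, where $\varrho=1.7286\ldots$ solves $\zeta(\varrho)=2$. The difficulty lies in coincidences such as \eqref{eq:example}, where different loadings have the same sizes. These coincidences turn out to bring the exponent down to $1$, but the convergence is extremely slow. Let $\ls x$ be the number of times the natural logarithm must be applied to $x$ to reach a value at most $1$.

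\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all sufficiently large $x$,
$$x^{1+1/(\ls x+C)}\le F(x)\le x^{1+1/(\ls x-C)}.$$
\end{theorem}

We abbreviate such a pair of bounds to $F(x)=x^{1+1/(\ls x+O(1))}$. Changing the threshold $1$ in the definition of $\ls$ to a larger constant also changes it by $O(1)$, so the error is of the same size as the arbitrariness of that definition. The result is asymptotic, and we have not tried to make $C$ small.

The theorem shows that $F(x)/x$ grows more slowly than every power of $x$, but faster than, for example, $x^{1/\log\log\log x}$. In particular, the divisibility condition accounts for a vanishing proportion of the fair pairs. Our lower bound comes from a thin set of integers $N$ for which nearly every pair is fair. Let $\delta(N)$ be the proportion of fair pairs among the $N$ pairs with $m+n-1=N$.

\begin{theorem}\label{thm:totals}
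Fix $0<\alpha<1$. As $x\to\infty$,
$$\#\set{N\le x\;:\;\delta(N)\ge\alpha}=x^{1/(\ls x+O(1))}.$$
\end{theorem}

One may also fix the first die and vary the second, as is done for $m=2$ in \cite{MM26}. For $m\ge2$, the set of $n$ such that $(m,n)$ is fair has a natural density $\vartheta(m)$. We have $\vartheta(2)=1/2$, and divisibility gives $\vartheta(m)\ge1/m$.

\begin{theorem}\label{thm:partners}
As $x\to\infty$, all but $O(x/(\log x)^{1/20})$ integers $m\le x$ satisfy
$$\vartheta(m)=m^{-1+1/(\ls m+O(1))},$$
with absolute implied constants.
\end{theorem}

Here is the reason for the iterated logarithm. A fair loading amounts to an ordering of the prime factors of $N$, together with an assignment of each prime to one of the two dice. Call a prime small if it is at most a suitable power of $\log x$, and suppose that the large primes contribute a factor $x^\beta$ to $N$. The small primes produce very few values of $N$, so there are at most about $x^{1+\beta}$ such pairs. On the other hand, the large primes cut the ordering into blocks, and each block is a smaller fair pair. If blocks are counted with exponent $1+\sigma$, then there are at most about $x^{1+\sigma(1-\beta)}$ such pairs. The two bounds meet at the exponent $1+\sigma'$, where
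$$\frac1{\sigma'}=\frac1\sigma+1.$$
One such step is available for each logarithm. Section~\ref{sec:upper} turns this into the upper bound. The harder task is to show that every step can be realized with a summable loss. We do this in Section~\ref{sec:lower}, by covering the unit interval with intervals that encode fair pairs.

The diagonal pairs $(n,n)$ with $n\ge2$ are never fair. For them, Metya and Mukherjee constructed laws at $\ell_1$ distance $1/(2n-1)$ from $\bm u$ and conjectured that these are optimal when $n\ge3$ \cite[Conjecture~4.7]{MM26}. Section~\ref{sec:diagonal} contains a short proof, which is independent of the rest of the paper.

\begin{theorem}\label{thm:l1}
For every $n\ge3$, we have $\min_{\bm r\in\cM_{n,n}}\norm{\bm r-\bm u}{1}=1/(2n-1)$.
\end{theorem}

\subsection{An application to information theory}
In the noiseless two-user adder channel, the senders choose $X\in\set{0,\dots,m-1}$ and $Y\in\set{0,\dots,n-1}$, and the receiver observes $X+Y$. The sum capacity is the maximum of the entropy $H(X+Y)$ over independent inputs \cite[Section~15.3]{CT06}, that is,
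$$\log N-\min_{\bm r\in\cM_{m,n}}D_{\mathrm{KL}}(\bm r\,\|\,\bm u).$$
Senders who encode jointly achieve $\log N$. Hence joint encoding fails to increase the sum capacity exactly when $(m,n)$ is fair. By Theorem~\ref{thm:main}, this happens for $x^{1+1/(\ls x+O(1))}$ of the roughly $x^2/2$ adder channels with at most $x$ output letters.

\subsection{Related work}
Krasner and Ranulac \cite{KR37} proved that, in a factorization of $1+z+\dots+z^{N-1}$ into monic polynomials with nonnegative coefficients, every coefficient is $0$ or $1$. The mixed-radix structure of additive decompositions of this kind goes back to de Bruijn \cite{dB56}. In the language of dice, Chen, Rao and Shreve \cite{CRS97} ruled out dice of equal size, Gasarch and Kruskal \cite{GK99} characterized the fair loadings, and Morrison \cite{Mor18} constructed all of them. Morrison's theorem is our starting point. These works describe loadings, and we know of no earlier estimate for the number of distinct pairs of sizes beyond the two bounds derived above.

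The obstruction is a discrete one. The factors of the continuous uniform law were described by Lewis \cite{Lew67}, and binary expansions split that law between two summands with any prescribed ratio of ranges. Li, Chen and Zhou \cite{LCZ22} apply such decompositions to multiple access channels. For discrete pairs that are not fair, exact projections of $\bm u$ onto $\cM_{n,n}$ and $\cM_{2,n}$ are computed in \cite{AHOW24,MM26}.

Two tools in our lower bound are borrowed. The second-moment estimate through greatest common divisors in Lemma~\ref{lem:cover} is a standard device of metric Diophantine approximation \cite{Har98}. The splitting of an interval into dyadic pieces at bounded average cost, in Lemma~\ref{lem:dyadic}, is the idea behind the interval algorithm of Han and Hoshi \cite{HH97}.

\section{Membership and fair intervals}

All logarithms are natural. An integer is \emph{$y$-smooth} if it has no prime factor larger than $y$. By bounding the exponent of each prime, we get
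\begin{equation}\label{eq:smooth}
\#\set{N\le e^\lambda\;:\;N\text{ is $y$-smooth}}\le(1+2\lambda)^y.
\end{equation}
In an estimate of the form $x^{1/(\ls x+O(1))}$, any fixed power of $\log x$ can be absorbed by changing the $O(1)$ term by $1$. We do this without comment.

\subsection{Membership}
We index the pairs with $m+n-1=N$ by $a=m-1$. Put
$$A_N\sett\set{a\in\set{0,\dots,N-1}\;:\;(a+1,N-a)\text{ is fair}},$$
so that $\delta(N)=\abs{A_N}/N$ and $F(x)=\sum_{N\le x}\abs{A_N}$.

A uniform element of $\set{0,\dots,N-1}$ has independent digits in any mixed radix with product $N$. Giving each digit to one of the dice produces a fair loading. Morrison proved that every fair loading arises in this way, and that the radices may be taken to be prime. Reading off the largest face of the first die gives the following statement. The cases $a=0$ and $a=N-1$, where one die has a single face, are trivial.

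\begin{proposition}[{\cite[Proposition~4.5 and Theorem~5.1]{Mor18}}]\label{prop:structure}
We have $a\in A_N$ if and only if there are primes $d_1,\dots,d_k$ and $\eps_1,\dots,\eps_k\in\set{0,1}$, with $k\ge0$, such that
\begin{equation}\label{eq:word}
N=d_1\cdots d_k,\qquad a=\sum_{i=1}^k\eps_i(d_i-1)\,d_{i+1}\cdots d_k.
\end{equation}
\end{proposition}

We call the sequence $(d_1,\eps_1),\dots,(d_k,\eps_k)$ a \emph{word} for $(N,a)$. A word for $(N,a)$ followed by a word for $(N',a')$ is a word for $(NN',aN'+a')$. Therefore
\begin{equation}\label{eq:concat}
a\in A_N,\ a'\in A_{N'}\quad\Longrightarrow\quad aN'+a'\in A_{NN'}.
\end{equation}
We also have $0\in A_N$ for every $N$, and $A_{2^j}=\set{0,\dots,2^j-1}$. In particular, $\delta(2N)\ge\delta(N)$.

\subsection{Fair intervals}
To compare different values of $N$, we place all of them in the unit interval. A \emph{fair interval with denominator $N$} is an interval $[a/N,(a+1)/N)$ with $a\in A_N$. We say that $N$ is \emph{fair at} $\theta\in[0,1)$ if $\theta$ lies in such an interval, that is, if $\floor{N\theta}\in A_N$. Throughout, $\theta$ is uniform on $[0,1)$ and $\langle\cdot\rangle$ denotes the fractional part. Thus
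$$\delta(N)=\PP[N\text{ is fair at }\theta].$$

By \eqref{eq:concat}, if $I$ is a fair interval, then the increasing affine map from $[0,1)$ onto $I$ takes fair intervals to fair intervals, and the denominators multiply. We will use two special cases. All dyadic subintervals of $I$, meaning those obtained by repeated halving, are fair. For every positive integer $q$, the leftmost of the $q$ equal parts of $I$ is fair.

\section{The upper bound}\label{sec:upper}

For $\lambda\ge1$, define
$$\sigma(\lambda)\sett\sup_{x\ge e^\lambda}\left(\frac{\log F(x)}{\log x}-1\right).$$
This function is nonincreasing. It takes values in $[0,1]$, because $2\floor{x}-1\le F(x)\le x^2$. Using $F(w)\le w^2$ for $w\le e^\mu$, we obtain
\begin{equation}\label{eq:allscales}
F(w)\le e^{\mu}\,w^{1+\sigma(\mu)}\qquad(w\ge1,\ \mu\ge1).
\end{equation}
The two counts described in the introduction give the following recursion.

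\begin{proposition}\label{prop:upper}
Let $\lambda$ be sufficiently large and let $\mu=(\log\lambda)^{1/2}$. Then
$$\sigma(\lambda)\le\frac{\sigma(\mu)}{1+\sigma(\mu)}+O\!\left(\frac1\mu\right).$$
\end{proposition}

\begin{proof}
Both $\sigma(\mu)/(1+\sigma(\mu))$ and $1/\mu$ are nonincreasing in $\lambda$. It is therefore enough to prove the corresponding bound for $F(x)$ at $x=e^\lambda$. Write $\sigma=\sigma(\mu)$, and call a prime \emph{large} if it exceeds $\sqrt\lambda=e^{\mu^2/2}$. An integer $N\le x$ has at most $R\sett2\lambda/\mu^2$ large prime factors, counted with multiplicity.

For each $N\le x$ and $a\in A_N$, choose a word and cut it at its large primes $q_1,\dots,q_r$. This leaves $r+1$ blocks, possibly empty. They are words for pairs $(N_0,a_0),\dots,(N_r,a_r)$ with $a_i\in A_{N_i}$. By the concatenation rule, $(N,a)$ is determined by these pairs, the primes $q_i$, and the bits attached to the $q_i$. The \emph{shape} of the word is the list of nonnegative integers
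$$j_i=\lceil\log N_i\rceil\quad(0\le i\le r),\qquad l_i=\lceil\log q_i\rceil\quad(1\le i\le r).$$
Their sum is at most $\lambda+2R+1\le2\lambda$. Giving a list with sum $v$ the weight $e^{(2\lambda-v)/\mu}$, we see that the number of shapes is at most
$$\sum_{0\le r\le R}e^{2\lambda/\mu}\bigl(1-e^{-1/\mu}\bigr)^{-(2r+1)}\le(R+1)\,e^{2\lambda/\mu}(2\mu)^{2R+1}=x^{O(1/\mu)}.$$

Now fix a shape, and define $\beta$ by $\sum_il_i=\beta\lambda$. Then $\sum_ij_i\le(1-\beta)\lambda+2R+1$. By \eqref{eq:allscales}, and since $(R+1)\mu=O(\lambda/\mu)$, the number of pairs $(N,a)$ of this shape is at most
$$\prod_{i=0}^rF(e^{j_i})\prod_{i=1}^r2e^{l_i}\le(2e^\mu)^{R+1}\exp\Bigl((1+\sigma)\sum_ij_i+\sum_il_i\Bigr)\le x^{1+\sigma(1-\beta)+O(1/\mu)}.$$
On the other hand, $N$ is a $\sqrt\lambda$-smooth integer times an integer at most $x^\beta$, and each $N$ admits at most $x$ values of $a$. By \eqref{eq:smooth}, the number of pairs of this shape is also at most
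$$(1+2\lambda)^{\sqrt\lambda}\,x^{\beta}\,x\le x^{1+\beta+O(1/\mu)}.$$
Finally, $\min\set{\sigma(1-\beta),\beta}\le\sigma/(1+\sigma)$ for every real $\beta$. Summing over the shapes completes the proof.
\end{proof}

The recursion is solved in Lemma~\ref{lem:iterate}(ii), which gives
\begin{equation}\label{eq:upper}
\sigma(\lambda)\le\frac1{\ls\lambda-O(1)}\qquad(\lambda\to\infty).
\end{equation}

\section{The lower bound}\label{sec:lower}

Call a finite set $\cN$ of positive integers \emph{spread} if
$$\sum_{N'\in\cN}\frac{\gcd(N,N')}{N'}\le3\qquad\text{for every }N\in\cN.$$
A subset of a spread set is spread, and so is an integer dilate of a spread set. The goal of this section is the following result.

\begin{theorem}\label{thm:family}
There is an absolute constant $C$ such that, for every sufficiently large $x$, there is a spread set $\cN_x\subseteq(x/2,x]$ with
$$\abs{\cN_x}\ge x^{1/(\ls x+C)},\qquad \delta(N)\ge1-(\log x)^{-1/20}\quad\text{for all }N\in\cN_x.$$
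\end{theorem}

We build such a set from one at a much smaller scale. Suppose that we have a spread set of $S$ integers $N\le e^\mu$, each fair at most points. If a prime $q$ is somewhat smaller than $S$, then at most points $\theta$ one of the integers $qN$ is fair. So we can make the denominator divisible by a prime of our choice, at the price of multiplying it by about $Se^\mu$. Repeating this $k$ times gives about $S^k$ new integers, of size about $(Se^\mu)^k$. The ratio of the logarithm of the size to the logarithm of the count has increased by $1$.

There are two obstacles. The choice of $N$ depends on $\theta$ and may fail, so the $k$ repetitions are not independent. Also, the resulting denominator varies with $\theta$, whereas we need fixed integers that are fair at most points. We remove these obstacles in Lemmas~\ref{lem:partition} and~\ref{lem:pad}, respectively.

\subsection{Covering by fair intervals}

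\begin{lemma}\label{lem:cover}
Let $\cN$ be a spread set of $S\ge1$ integers, each with $\delta(N)\ge1-\eps$, and let $q\ge2$ be an integer. Then the fair intervals
$$\left[\frac aN,\ \frac aN+\frac1{qN}\right),\qquad N\in\cN,\ a\in A_N,$$
cover a set of measure at least $1-2\eps-12q/S$.
\end{lemma}

\begin{proof}
Let $E_N$ be the event $\langle N\theta\rangle<1/q$, and let $Z$ be the number of $N\in\cN$ for which $E_N$ occurs. Its mean is $\kappa\sett S/q$. Conditionally on $\langle N'\theta\rangle$, the variable $\langle N\theta\rangle$ is uniform on $N'/\gcd(N,N')$ equally spaced points of the circle. Hence
$$\PP[E_N\cap E_{N'}]\le\frac1q\left(\frac1q+\frac{\gcd(N,N')}{N'}\right).$$
Summing over $N,N'\in\cN$ gives $\E Z^2\le\kappa^2+3\kappa$. By Chebyshev's inequality, $\PP[Z\le\kappa/2]\le12/\kappa$.

Let $Z'$ be the number of $N\in\cN$ such that $E_N$ occurs and $N$ is not fair at $\theta$. Since $\floor{N\theta}$ and $\langle N\theta\rangle$ are independent, $\E Z'\le\eps\kappa$. Thus $\PP[Z'\ge\kappa/2]\le2\eps$. Outside these two exceptional events we have $Z>Z'$, which says that $\theta$ is covered.
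\end{proof}

\subsection{From coverings to partitions}
Let $q\ge2$ be an integer and let $y\ge2$. A \emph{$(q,y)$-partition} is a countable family of disjoint fair intervals that covers $[0,1)$ up to a null set, and in which every denominator is $q$ times a $y$-smooth integer. We write $D$ for the denominator of the interval containing $\theta$. The partition has \emph{cost at most $c$} if
$$\E\log D\le c,\qquad \norm{\log D}{L^2}\le2c.$$

The advantage of a partition is that, conditionally on the interval containing $\theta$, the rescaled position $\langle D\theta\rangle$ is exactly uniform. We may therefore \emph{compose} partitions, by subdividing each interval of the first with a rescaled copy of the second. The new intervals are fair, and their denominators are products of independent factors.

\begin{lemma}\label{lem:partition}
Suppose that at most $T$ fair intervals cover a set of measure at least $\rho>0$, and that each of their denominators is $q$ times a $y$-smooth integer. Then there is a $(q,y)$-partition of cost at most $(\log T+6)/\rho$.
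\end{lemma}

\begin{proof}
The endpoints of the given intervals cut $[0,1)$ into at most $2T+1\le3T$ cells. Call a cell \emph{good} if it lies in one of the given intervals, and \emph{bad} otherwise. Split every cell $J$ by Lemma~\ref{lem:dyadic}. For a good cell we take $I$ to be a given interval containing $J$, and for a bad cell we take $I=[0,1)$. This produces a partition $\Pi$ of $[0,1)$, up to a null set, into fair intervals. The pieces of good cells have total length at least $\rho$, and their denominators are $q$ times a $y$-smooth integer. The pieces of bad cells have powers of $2$ as denominators.

Let $J$ be the cell containing $\theta$, and let $D_0$ be the denominator of the piece containing $\theta$. There are at most $3T$ cells, so $\PP[\,\abs J<e^{-w}/(3T)]\le e^{-w}$ for $w\ge0$. Together with Lemma~\ref{lem:dyadic}, this gives
$$0\le\log D_0\le\log(3T)+W'+W,$$
where $W',W\ge0$ satisfy $\PP[W'>w]\le e^{-w}$ and $\PP[W>w]\le4e^{-w}$. Therefore
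$$\norm{\log D_0}{L^2}\le\log(3T)+\sqrt2+\sqrt8\le B\sett\log T+6.$$

Keep the good pieces, subdivide every bad piece with a rescaled copy of $\Pi$, and repeat. Almost every $\theta$ lands in a good piece after a finite number $\tau$ of rounds, and the pieces that are kept form a $(q,y)$-partition. Its denominator satisfies
$$\log D=\sum_{i\ge1}\xi_i\,\bm 1_{\set{\tau\ge i}},$$
where $\xi_i$ is distributed as $\log D_0$ and is independent of the event $\set{\tau\ge i}$. This event has probability at most $(1-\rho)^{i-1}$. Hence $\E\log D\le B/\rho$, and Minkowski's inequality gives
$$\norm{\log D}{L^2}\le\frac{B}{1-\sqrt{1-\rho}}\le\frac{2B}{\rho}.$$
This is the required bound on the cost.
\end{proof}

Applying the lemma to the single interval $[0,1/q)$, we obtain a crude bound that is always available:
\begin{equation}\label{eq:crude}
\text{every integer $q\ge2$ has a $(q,2)$-partition of cost at most $6q$.}
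\end{equation}

\subsection{From partitions to integers}
When many partitions are composed, the exponent of each small prime in the denominator concentrates around its mean. The fluctuations are small enough to be filled in with the crude partitions \eqref{eq:crude}. This gives a single denominator that works for most $\theta$.

\begin{lemma}\label{lem:pad}
Let $q_1,\dots,q_k$ be primes such that each $q_i$ has a $(q_i,y)$-partition of cost at most $c$. Let $P=q_1\cdots q_k$ and $0<\eps<1$. Then there is a $y$-smooth integer $M$ with
$$\delta(MP)\ge1-\eps,\qquad \log(MP)\le kc+240\,c\sqrt k\,y^3\eps^{-2}.$$
\end{lemma}

\begin{proof}
Compose the $k$ partitions. Then $\theta$ lies in a fair interval $I$ with denominator $D_1\cdots D_k=PV$, where the $D_i$ are independent and $V$ is $y$-smooth. For a prime $\ell\le y$, let $v_\ell$ be the exponent of $\ell$ in $V$. It is a sum of $k$ independent variables, the $i$th of which lies between $0$ and $\log D_i/\log2$. Its variance is therefore at most $16kc^2$.

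Put $h=6c\sqrt{ky/\eps}$, and note that $h\ge1$ since $c\ge\log2$. By Chebyshev's inequality and a union bound, the event
$$G\sett\set{\abs{v_\ell-\E v_\ell}\le h\text{ for every prime }\ell\le y}$$
has probability at least $1-\eps/2$. Define the deterministic integers
$$e_\ell=\lceil\E v_\ell+h\rceil,\qquad M_0=\prod_{\ell\le y}\ell^{e_\ell}.$$
On $G$ we have $0\le e_\ell-v_\ell\le3h$ for every $\ell$.

Condition on an interval $I$ on which $G$ holds. For each prime $\ell\le y$, subdivide $e_\ell-v_\ell$ more times with the $(\ell,2)$-partition of \eqref{eq:crude}. Then $\theta$ lies in a fair interval with denominator $2^jM_0P$, for a random integer $j\ge0$. The conditional mean of $j\log2$ is at most the sum of the costs of the added partitions, and this is at most $y\cdot3h\cdot6y=18hy^2$. By Markov's inequality, with conditional probability at least $1-\eps/2$,
$$j\le j_0\sett\floor{\frac{36hy^2}{\eps\log2}}.$$
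In that case $2^{j_0}M_0P$ is fair at $\theta$, since dyadic subintervals of fair intervals are fair.

Thus $M=2^{j_0}M_0$ satisfies $\delta(MP)\ge1-\eps$. Finally,
$$\log(MP)\le\E\log(PV)+(h+1)\sum_{\ell\le y}\log\ell+\frac{36hy^2}{\eps}\le kc+\frac{38hy^2}{\eps},$$
and substituting the value of $h$ gives the stated bound.
\end{proof}

We now let the primes vary. This supplies many integers at once, and it restores the spread condition that is needed at the next scale.

\begin{lemma}\label{lem:assemble}
Let $Q$ exceed a suitable absolute constant. Let $2\le y\le Q$ and $0<\eps<1$, and let $k$ be an integer with $1\le k\le Q/(3\log Q)$. Suppose that every prime $q\in(Q/2,Q]$ has a $(q,y)$-partition of cost at most $c$, and that
\begin{equation}\label{eq:budget}
kc+240\,c\sqrt k\,y^3\eps^{-2}\le\lambda.
\end{equation}
Then there is a spread set $\cN$ of $Q$-smooth integers $N\le e^\lambda$, each with $\delta(N)\ge1-\eps$, such that
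$$\log\abs\cN\ge k\log\frac{Q}{6k\log Q}-y\log(1+2\lambda).$$
\end{lemma}

\begin{proof}
By the prime number theorem, $(Q/2,Q]$ contains at least $Q/(3\log Q)$ primes. Divide them into disjoint classes $\mathcal Q_1,\dots,\mathcal Q_k$, each with at least $Q/(6k\log Q)$ elements. The products $P=q_1\cdots q_k$ with $q_i\in\mathcal Q_i$ are distinct. For each of them, Lemma~\ref{lem:pad} gives a $y$-smooth integer $M_P$ with $M_PP\le e^\lambda$ and $\delta(M_PP)\ge1-\eps$. By \eqref{eq:smooth}, one value $M$ is shared by at least a proportion $(1+2\lambda)^{-y}$ of the products. Let $\cN$ consist of the corresponding integers $MP$.

It remains to check that $\cN$ is spread. For $P=q_1\cdots q_k$ and $P'=q_1'\cdots q_k'$, we have
$$\frac{\gcd(MP,MP')}{MP'}=\prod_{i\,:\,q_i'\ne q_i}\frac1{q_i'}.$$
The sum of this quantity over $P'$ is at most
$$\prod_{i=1}^k\Bigl(1+\sum_{q\in\mathcal Q_i}\frac1q\Bigr)\le\exp\Bigl(\sum_{i=1}^k\sum_{q\in\mathcal Q_i}\frac1q\Bigr)\le e<3,$$
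because the double sum has at most $Q/2$ terms, each smaller than $2/Q$.
\end{proof}

\subsection{The recursion}
For large $\lambda$, define a \emph{$\lambda$-family} to be a spread set of integers $N$ such that
$$N\le e^\lambda,\qquad N\text{ is }\exp\bigl((\log\lambda)^6\bigr)\text{-smooth},\qquad \delta(N)\ge1-\lambda^{-1/20}.$$
Let $S(\lambda)$ be the largest size of a $\lambda$-family, and put
$$t(\lambda)\sett\frac{\lambda}{\log S(\lambda)}.$$
The crude partitions give a first bound, which starts the recursion.

\begin{lemma}\label{lem:base}
For all sufficiently large $\lambda$, we have $\log S(\lambda)\ge\lambda^{1/3}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:assemble} with
$$Q=\lambda^{3/5},\qquad y=2,\qquad c=6Q,\qquad k=\floor{\lambda^{2/5}/12},\qquad \eps=\lambda^{-1/20}.$$
The partitions exist by \eqref{eq:crude}. The left side of \eqref{eq:budget} is at most $\lambda/2+O(\lambda^{9/10})$. Since $Q/(6k\log Q)\ge e$, we obtain a $\lambda$-family $\cN$ with $\log\abs\cN\ge k-2\log(1+2\lambda)\ge\lambda^{1/3}$.
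\end{proof}

The next proposition is the counterpart of Proposition~\ref{prop:upper}.

\begin{proposition}\label{prop:lower}
Let $\lambda$ be sufficiently large and let $\mu=(\log\lambda)^6$. Then
$$t(\lambda)\le\bigl(t(\mu)+1\bigr)\bigl(1+O(\mu^{-1/20})\bigr).$$
\end{proposition}

\begin{proof}
Take a $\mu$-family of size $S=S(\mu)$, and write $s=\log S$. By Lemma~\ref{lem:base},
\begin{equation}\label{eq:srange}
(\log\lambda)^2=\mu^{1/3}\le s\le\mu.
\end{equation}
The members of this family are $y$-smooth, where
$$y=\exp\bigl((\log\mu)^6\bigr)=\exp\bigl((6\log\log\lambda)^6\bigr)=\lambda^{o(1)}.$$

Put $Q=S/\mu$, and let $q\le Q$ be a prime. Lemma~\ref{lem:cover} provides at most $Se^\mu$ fair intervals, whose denominators are $q$ times $y$-smooth integers, covering a set of measure at least
$$1-2\mu^{-1/20}-12/\mu\ge1-3\mu^{-1/20}.$$
By Lemma~\ref{lem:partition}, there is a $(q,y)$-partition of cost at most
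$$c\sett\frac{\mu+s+6}{1-3\mu^{-1/20}}=(\mu+s)\bigl(1+O(\mu^{-1/20})\bigr).$$

We apply Lemma~\ref{lem:assemble} with these $Q,y,c$ and with
$$k=\floor{\frac{\lambda-\lambda^{3/4}}{c}},\qquad \eps=\lambda^{-1/20}.$$
Since $\mu\le c\le3\mu$, we have $k\le\lambda$ and $k=\lambda^{1-o(1)}$. By \eqref{eq:srange}, $Q$ exceeds every fixed power of $\lambda$, so $y\le Q$ and $k\le Q/(3\log Q)$. The second term in \eqref{eq:budget} is at most $\lambda^{3/5+o(1)}\le\lambda^{3/4}$, so \eqref{eq:budget} holds. Moreover, $Q\le e^\mu=\exp((\log\lambda)^6)$. The resulting set is therefore a $\lambda$-family, and
$$\log S(\lambda)\ge k\bigl(s-\log(6\mu k\log Q)\bigr)-y\log(1+2\lambda).$$
Here $\log(6\mu k\log Q)\le2\log\lambda$ and $y\log(1+2\lambda)\le k$. Also, $\log\lambda\le s\mu^{-1/6}$ by \eqref{eq:srange}. Hence
$$\log S(\lambda)\ge ks\bigl(1-3\mu^{-1/6}\bigr)\ge\frac{\lambda s}{\mu+s}\bigl(1-O(\mu^{-1/20})\bigr).$$
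Since $(\mu+s)/s=t(\mu)+1$, this is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
Lemma~\ref{lem:base} gives $0<t(\lambda)\le\lambda^{2/3}$ for large $\lambda$. Proposition~\ref{prop:lower} and Lemma~\ref{lem:iterate}(i) then give $t(\lambda)\le\ls\lambda+O(1)$. Taking $\lambda=\log x$, we obtain a $\lambda$-family with at least $x^{1/(\ls x+O(1))}$ members. Some interval $(x/2^{j+1},x/2^j]$, with $j\ge0$, contains at least a proportion $1/(1+2\lambda)$ of them. Multiply these members by $2^j$. The resulting set is spread and lies in $(x/2,x]$, and the values of $\delta$ have not decreased.
\end{proof}

\section{Completion of the counting arguments}

\subsection{Pairs and totals}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is \eqref{eq:upper} with $\lambda=\log x$. For the lower bound, every $N$ in the set $\cN_x$ of Theorem~\ref{thm:family} has $\abs{A_N}\ge x/4$ once $x$ is large. Thus $F(x)\ge x\abs{\cN_x}/4$.
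\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:totals}]
The lower bound is contained in Theorem~\ref{thm:family}. For the upper bound, put $\lambda=\sqrt{\log x}$. If $e^\lambda\le w\le x$, then the number of $N\in(w/2,w]$ with $\delta(N)\ge\alpha$ is at most
$$\frac{2F(w)}{\alpha w}\le\frac2\alpha\,x^{\sigma(\lambda)}.$$
We sum this over $O(\log x)$ dyadic ranges and add $e^\lambda$ for the remaining integers. Since $\ls\lambda=\ls x+O(1)$, the result follows from \eqref{eq:upper}.
\end{proof}

\subsection{Fixing one die}
Fix $m\ge2$ and put $a=m-1$. Define
$$\cL(a)\sett\set{N_0\le2a\;:\;a\in A_{N_0}}.$$
By \eqref{eq:concat} and $0\in A_d$, the set of $N$ with $a\in A_N$ is closed under taking multiples. Conversely, suppose that $a\in A_N$, and let $i$ be the first index in \eqref{eq:word} with $\eps_i=1$. Then $N_0=d_i\cdots d_k$ divides $N$, and it satisfies $a\in A_{N_0}$ and $a\ge N_0/2$. Hence $(m,n)$ is fair exactly when $m+n-1$ is a multiple of an element of the finite set $\cL(a)$. In particular, the density $\vartheta(m)$ exists.

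\begin{proof}[Proof of Theorem~\ref{thm:partners}]
We may restrict to $x/\log x\le m\le x$, where $\ls m=\ls x+O(1)$.

Every element of $\cL(m-1)$ is at least $m$, so $m\vartheta(m)\le\abs{\cL(m-1)}$. The sum of $\abs{\cL(m-1)}$ over $2\le m\le x$ is at most $F(2x)$. Thus, with at most $x/\log x$ exceptions,
$$m\vartheta(m)\le\frac{F(2x)\log x}{x}.$$
Theorem~\ref{thm:main} now gives the upper bound.

For the lower bound, let $\cN=\cN_{2x}\subseteq(x,2x]$ and $\eta=(\log x)^{-1/20}$. For each $N\in\cN$, at most $2\eta x$ integers $m\le x$ have $m-1\notin A_N$. So, with at most $4\eta x$ exceptions, the set
$$\cN'=\set{N\in\cN\;:\;m-1\in A_N}$$
contains at least half of $\cN$. Fix such an $m$, and let $Z(v)$ be the number of elements of $\cN'$ that divide the integer $v$. The periodic function $Z$ has mean $\Sigma\sett\sum_{N\in\cN'}1/N$. Since $\cN'$ is spread, its mean square is
$$\sum_{N,N'\in\cN'}\frac{\gcd(N,N')}{NN'}\le3\Sigma.$$
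The pair $(m,n)$ is fair whenever $Z(m+n-1)>0$. By the Cauchy--Schwarz inequality,
$$\vartheta(m)\ge\frac{\Sigma^2}{3\Sigma}\ge\frac{\abs\cN}{12x}\ge\frac{\abs\cN}{12m\log x}.$$
Theorem~\ref{thm:family} completes the proof.
\end{proof}

\subsection{The distance to a fair pair}
Theorem~\ref{thm:main} also determines, up to a factor $N^{o(1)}$, how many faces must be added to or removed from a typical pair of dice to make exact uniformity possible.

\begin{corollary}\label{cor:distance}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $(m,n)$ there is a fair pair $(m',n')$ with $m'\le m$, $n'\le n$ and $(m-m')+(n-n')\le3\sqrt{m+n-1}$.
\item Fix $0<\eps<1/2$. As $x\to\infty$, all but $o(x^2)$ of the pairs with $m+n-1\le x$ are at $\ell_1$ distance more than $x^{1/2-\eps}$ from every fair pair.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), we may assume that $2\le m\le n$. Let $N=m+n-1$, choose $2^j\in(\sqrt N/2,\sqrt N]$, and set
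$$P=\floor{\frac{N}{2^j+1}}\ge1,\qquad N'=2^jP,\qquad b=\min\set{\floor{\frac{m-1}P},\ 2^j-1}.$$
Then $bP\in A_{N'}$ by \eqref{eq:concat}, so $(m',n')=(bP+1,N'-bP)$ is fair, and $m'\le m$. If $b=2^j-1$, then $n'=P\le N/2\le n$. Otherwise $bP\ge m-P$, and $n'\le N'+P-m\le n$. The number of faces removed is $N-N'\le2^j+P\le3\sqrt N$.

For (ii), the number of pairs in question that lie within distance $x^{1/2-\eps}$ of a fair pair is $O(x^{1-2\eps}F(2x))$. This is $o(x^2)$ by Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
Fix $k\ge3$. If $k$ dice can be loaded to have a uniform total, then merging all but the first gives a fair pair. Hence at most $x^{k-2}F(x)=x^{k-1+o(1)}$ tuples of $k$ sizes with at most $x$ possible totals admit such a loading. We do not determine the true order of this count.
\end{remark}

\section{The $\ell_1$ projection in the $n$-by-$n$ model}\label{sec:diagonal}

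The classical obstruction in $\cM_{n,n}$ compares the middle coordinate with the two extreme ones; see \cite[Lemma~4.1]{MM26}. For the $\ell_1$ distance we also need to compare the coordinate after the middle one with the coordinate after the first one. These five coordinates are distinct exactly when $n\ge3$.

\begin{proof}[Proof of Theorem~\ref{thm:l1}]
Put $a=n-1\ge2$ and $N=2a+1$. The distance $1/N$ is attained by the loading
$$\bm p=\tfrac12(1,0,\dots,0,1),\qquad \bm q=\tfrac1N(1,2,\dots,2)$$
from \cite[Section~4.3]{MM26}. Indeed, $N(\bm p*\bm q)$ equals $1/2$ at the index $0$, equals $3/2$ at the index $a$, and equals $1$ elsewhere.

For the lower bound, let $\bm p,\bm q\in\Delta_{n-1}$ be arbitrary and write $f_k=N(\bm p*\bm q)_k$. Suppose that $L\sett\sum_k\abs{f_k-1}<1$. The numbers $f_k-1$ sum to zero, so their positive parts and their negative parts each sum to less than $1/2$. In particular,
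\begin{equation}\label{eq:rough}
f_0>\tfrac12,\qquad \tfrac12<f_{2a}<\tfrac32<f_0+f_1,
\end{equation}
and $p_0,q_0,p_a,q_a$ are positive. Reversing both vectors if necessary, assume that $f_0\le f_{2a}$. Swapping them if necessary, assume that $w\sett p_a/p_0\le q_a/q_0$. Then
\begin{align*}
f_a&\ge N(p_aq_0+p_0q_a)=wf_0+f_{2a}/w,\\
f_{a+1}&\ge N(p_aq_1+p_1q_a)\ge wN(p_0q_1+p_1q_0)=wf_1.
\end{align*}
If $w\le1$, then
$$L\ge(f_a-1)+(1-f_0)+(1-f_{2a})\ge1+(1-w)\left(\frac{f_{2a}}w-f_0\right)\ge1.$$
If $w>1$, we use the five distinct indices $0,1,a,a+1,2a$ together with \eqref{eq:rough}:
\begin{align*}
L&\ge(f_a-1)+(f_{a+1}-1)+(1-f_0)+(1-f_1)+(1-f_{2a})\\
&\ge1+(w-1)\left(f_0+f_1-\frac{f_{2a}}w\right)\ge1.
\end{align*}
Both cases contradict $L<1$. Hence $\norm{\bm p*\bm q-\bm u}{1}\ge1/N$.
\end{proof}

\appendix

\section{Supplementary lemmata}

\begin{lemma}[Dyadic splitting]\label{lem:dyadic}
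Let $I$ be a fair interval with denominator $N$, and let $J\subseteq I$ be an interval of positive length. Up to a null set, $J$ is a disjoint union of fair intervals with denominators of the form $2^jN$. They can be chosen so that, if $D$ is the denominator of the piece containing a uniform point of $J$, then $W=\log(D\abs J)$ satisfies $W\ge0$ and $\PP[W>w]\le4e^{-w}$ for all $w\ge0$.
\end{lemma}

\begin{proof}
Take the maximal dyadic subintervals of $I$ that are contained in $J$. They are fair and disjoint, and they cover the interior of $J$. Each has length at most $\abs J$, so $W\ge0$.

Let $h=\abs Je^{-w}\le\abs I$, and choose $j\ge0$ so that $h'=2^{-j}\abs I$ lies in $[h,2h)$. A point of $J$ at distance more than $h'$ from both endpoints lies in a dyadic subinterval of length $h'$ contained in $J$. Its piece therefore has length at least $h$, which means that $W\le w$. The remaining points have measure at most $2h'<4e^{-w}\abs J$.
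\end{proof}

\begin{lemma}[Solving the recursions]\label{lem:iterate}
Fix $b,\gamma,C>0$ and put $g(\lambda)=(\log\lambda)^b$. Let $t$ and $\sigma$ be functions defined on a ray $[\lambda',\infty)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose that $t$ is positive and bounded on bounded intervals, and that
$$t(\lambda)\le\bigl(t(g(\lambda))+1\bigr)\bigl(1+Cg(\lambda)^{-\gamma}\bigr)$$
for all large $\lambda$. Then $t(\lambda)\le\ls\lambda+O(1)$ as $\lambda\to\infty$.
\item Suppose that $0\le\sigma\le1$, and that
$$\sigma(\lambda)\le\frac{\sigma(g(\lambda))}{1+\sigma(g(\lambda))}+Cg(\lambda)^{-\gamma}$$
for all large $\lambda$. Then $\sigma(\lambda)\le1/(\ls\lambda-O(1))$ as $\lambda\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a constant $\lambda_*\ge\max\set{\lambda',3}$ such that the assumed recursion and the bound $g(\lambda)\le\lambda/2$ hold for all $\lambda\ge\lambda_*$, and such that $\lambda_*^{1/b}/b\ge2+2\abs{\log b}$. Starting from $\lambda\ge\lambda_*$, apply $g$ for as long as the result is at least $\lambda_*$. Label the values obtained as
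$$\lambda=\lambda_K>\lambda_{K-1}>\dots>\lambda_0.$$
Then $\lambda_j\ge2^j$, and $\lambda_0<\exp(\lambda_*^{1/b})$ is bounded.

We first show that $K=\ls\lambda+O(1)$. The numbers $\nu_j=\lambda_j^{1/b}/b$ satisfy
$$\nu_{j-1}=\log\nu_j+\log b,\qquad \nu_j\ge2+2\abs{\log b}.$$
The logarithm is $\frac12$-Lipschitz on $[2,\infty)$. By induction on $i$, the $i$-fold logarithm of $\nu_K$ is within $2\abs{\log b}$ of $\nu_{K-i}$, and in particular is at least $2$, for $0\le i\le K$. Taking $i=K$ gives $\ls\nu_K=K+O(1)$. Since $\log\lambda\le\nu_K\le e^\lambda$ for large $\lambda$, the claim follows.

Now put $\eta_j=C2^{-\gamma j}$. In case (i), the numbers $t_j=t(\lambda_j)$ satisfy $t_0=O(1)$ and $t_{j+1}\le(t_j+1)(1+\eta_j)$. The product $\prod_j(1+\eta_j)$ converges, so $t_j=O(j+1)$. Substituting this back gives $t_{j+1}\le t_j+1+O((j+1)\eta_j)$. The errors are summable, and hence $t_K\le K+O(1)$.

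In case (ii), define $s_0=1$ and $s_{j+1}=s_j/(1+s_j)+\eta_j$. The map $s\mapsto s/(1+s)$ is increasing, so $\sigma(\lambda_j)\le s_j$. Since $1/s_{j+1}\le1/s_j+1$, we have $1/s_j\le j+1$. The inequality $1/(v+\eta)\ge1/v-\eta/v^2$, with $v=s_j/(1+s_j)$, now gives
$$\frac1{s_{j+1}}\ge\frac1{s_j}+1-(j+2)^2\eta_j.$$
These errors are also summable, and hence $1/s_K\ge K-O(1)$.
\end{proof}

\end{document}
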